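# An Active Set Bundle Method for Nonsmooth Convex Problems on Polytopes, with Oracle Complexity Governed by the Optimal Face and the Complementarity Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic method is given for minimizing a convex $L$-Lipschitz function over a known polytope of diameter $D$. Suppose that the vertices with reduced cost less than $\delta$ span an affine space of dimension $k$. Under strict complementarity, $\delta$ may be taken to be the complementarity gap, and $k$ is then the dimension of the optimal face. Given $L$, $D$ and $\delta$, the method reaches accuracy $l$ after

$$O\big((k+1)\Lambda+(LD/\delta)^2\min\{k+1,\Lambda\}\big),\qquad \Lambda=\max\{1,\lceil\log_2(\delta/l)\rceil\},$$

evaluations of the function and a subgradient. No smoothness and no growth along the face are required. The numbers of variables and constraints do not appear. The bound is stated here for the Euclidean norm and extends to 2-uniformly convex norms. In the Euclidean case, for $k\ge1$, $\delta\le cLD$ and $l\le c\min\{\delta,LD/k\}$, it is optimal up to a constant over all polytopes, even among randomized methods using feasible points. Only oracle calls are counted.

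*Key words:* Nonsmooth optimization, bundle algorithms, active sets, strict complementarity, oracle complexity.

## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } x\in X=\{x\in R^n\mid Ax\le b\},$$

where $X$ is nonempty and bounded. The function $f$ is convex and is known only through an oracle returning its value and one subgradient.

Active set methods rest on the hope that (P) should cost little more than a problem posed on its optimal face. If that face has dimension $k$ and is known, the center of gravity method reaches accuracy $l$ with $O(k\log(1/l))$ calls [19]. The question is how much must be paid for not knowing it.

Panier [21] combined an active set strategy with a bundle method and proved convergence under a nondegeneracy hypothesis. She showed that multipliers are set-valued in the nonsmooth case, so that their signs may fail to indicate which constraints to relax. She also remarked that the active subspace is usually identified in finitely many iterations. No bound on the work was given.

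Identification theorems such as those of [4] and, for bundle methods, [6] are asymptotic. For smooth functions, strict complementarity has long been used in the analysis of conditional gradient methods [12]. Garber [10] obtained a linear rate governed by the dimension of the optimal face, assuming smoothness, quadratic growth and a gap in the reduced costs of the vertices.

For nonsmooth functions, the classical bounds are $O(n\log(LD/l))$ and $O((LD/l)^2)$; see [19] and the refinement in [20]. For some feasible sets the exponent 2 can be lowered [3, 18]. Linear rates independent of $n$ are available under sharp growth, or under piecewise smoothness with quadratic growth [7, 8, 16]; see also [14]. These conditions require $f$ to grow in every direction leading away from the solution set, including directions along the face. We know of no published bound for nonsmooth functions in which the dimension of the optimal face replaces $n$ without such a condition.

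This paper gives such a bound. Let $\delta$ be the complementarity gap and, in the Euclidean case, put $K=(LD/\delta)^2$. The number of calls needed is of order at most

$$(k+1)\Lambda+K\min\{k+1,\Lambda\},\qquad \Lambda=\max\{1,\lceil\log_2(\delta/l)\rceil\}.\tag{1.1}$$

Thus ignorance of the face adds at most $O((k+1)K)$ calls, whatever the accuracy, and the asymptotic rate is that of a problem in $O(k+1)$ variables. A matching lower bound holds in the range stated in the abstract. Degenerate problems are covered too: $\delta$ may be any positive number, provided $k$ is the dimension spanned by the vertices with reduced cost less than $\delta$.

Two difficulties have to be overcome. First, the face cannot be read from one approximate solution. The solution may be arbitrarily close to its boundary, and $f$ may be arbitrarily flat along it. Identification must therefore continue at all scales. Second, nesting a subgradient method for the nearly active constraints inside a cutting plane method for the free variables multiplies their costs. We construct a trial point for which the two costs add. The relaxing rule uses no multipliers. Constraints are relaxed, possibly several at a time, when nearly optimal points are found away from them.

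Several ingredients are classical: level sets of the bundle model [15], the centroid inequality [11], a functional of Wills type [13], the projective normalization of [5], and the matroid polytope [9]. Stable selections from bundle level sets are used in [18].

Section 2 fixes the notation and Section 3 describes the method. The relaxing rule and the trial points are studied in Section 4. Section 5 contains the upper and lower bounds, and Section 6 discusses their scope.

## 2. Definitions and notations

We use a norm $\|\cdot\|$ which, for some $\theta\in(0,1]$, satisfies

$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-\theta t(1-t)\|x-y\|^2\tag{2.1}$$

for all $x,y$ and $t\in[0,1]$. The Euclidean norm has $\theta=1$. The diameter of $X$ is at most $D$. At $x\in X$ the oracle returns $f(x)$ and $g(x)\in\partial f(x)$, with dual norm $\|g(x)\|_*\le L$. Distances refer to $\|\cdot\|$. Volumes are Lebesgue measures in the relevant subspace, a point having volume 1 in dimension 0.

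Let $V$ be the vertex set of $X$. After a translation, $0\in V$. Let $\Delta$ be the set of probability vectors on $V$. For $p\in\Delta$ and $W\subseteq V$, write

$$x(p)=\sum_{v\in V}p_v\,v,\qquad p(W)=\sum_{v\in W}p_v.$$

Let $x^*$ be a solution of (P) and $f^*=f(x^*)$. There exists $g^*\in\partial f(x^*)$ for which all the *reduced costs* $c_v=\langle g^*,v-x^*\rangle$ are nonnegative. Fix any such pair $(x^*,g^*)$. Given $\delta>0$, put

$$S=\{v\in V\mid c_v<\delta\},\qquad k=\dim\operatorname{aff}S,\qquad K=\frac{L^2D^2}{\theta\delta^2}.$$

The subgradient inequality gives the only property of $S$ that we shall use:

$$f(x(p))-f^*\ge\delta\,p(V\setminus S)\qquad\forall p\in\Delta.\tag{2.2}$$

Write $g^*=-A^tM$, where $M$ is a Kuhn–Tucker multiplier. Then $c_v=\langle M,b-Av\rangle$. Suppose that $M_i>0$ for every constraint active at $x^*$, as happens under the nondegeneracy hypothesis of [21]. Then $c_v$ vanishes exactly at the vertices of the smallest face containing $x^*$, which we call the *optimal face*. The least positive $c_v$ is the *complementarity gap*. If $\delta$ does not exceed the gap, then $k$ is the dimension of the optimal face.

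At any moment, $u$ denotes the least function value obtained and $\hat f$ the maximum of all linearizations obtained. Both are updated after each call. Thus $u\ge f^*$ is nonincreasing and $\hat f\le f$ is nondecreasing.

## 3. An active set bundle method

The algorithm is given $X$, the norm, $\theta$, $L$, $D$, $\delta$ and $l$. It is not given $k$. Set

$$\gamma=\delta/30,\qquad \beta=\frac{16L^2}{\theta\gamma^2}.$$

### 3.1. The relaxing rule

Let $\rho(W)=\dim\operatorname{span}W$ for $W\subseteq V$. The algorithm keeps a vector of scores $\mu\ge0$ on $V$, initially zero, such that

$$\mu(W)\le\rho(W)\qquad\forall W\subseteq V.\tag{3.1}$$

A set is *tight* if equality holds. The *working subspace* $E$ is the span of all tight sets. Initially $E=\{0\}$.

The constraints $p_v\ge0$ with $v\notin E$ are regarded as nearly active. Their total slack is

$$w(p)=p(V\setminus E).$$

Since $\|v\|\le D$ for every vertex,

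$$\operatorname{dist}(x(p),E)\le D\,w(p).\tag{3.2}$$

Given $p$ with $w(p)>0$, *relaxing at $p$* means replacing $\mu_v$ by $\mu_v+tp_v$ for all $v\notin E$, with the largest $t$ allowed by (3.1). The subspace $E$ and the function $w$ are then updated.

### 3.2. The center of a convex set

Let $E_0$ be a subspace, and let $Z\subset E_0\times R$ and $Q\subset R^n\times R$ be compact convex sets. Define

$$\varphi_Q(a,\tau)=\min\Big\{\frac\beta2\|y-a\|^2\ \Big|\ (y,\tau)\in Q\Big\},\qquad \Phi(Q)=\int_Z e^{-\varphi_Q(a,\tau)}\,da\,d\tau,$$

with $\min\emptyset=+\infty$. When the minimum is finite, (2.1) shows that it is attained at a unique point $y_Q(a,\tau)$.

If $\Phi(Q)>0$, the *center* of $Q$ is the mean of $(y_Q(a,\tau),\tau)$ under the density $e^{-\varphi_Q}/\Phi(Q)$ on $Z$. It belongs to $Q$.

### 3.3. The algorithm

The algorithm keeps a tolerance $\varepsilon$ and a polytope $\mathcal R\subseteq\Delta$ on which $w\le\varepsilon$. One pass through Steps 1–5 is called a *round*. Throughout,

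$$Y=\{x(p)\mid p\in\mathcal R,\ \hat f(x(p))\le u\}.$$

*Step 0.* Call the oracle at $0$. Set $\mu=0$, $\varepsilon=1$ and $\mathcal R=\Delta$.

*Step 1.* Fix the following quantities for the whole round:

$$E_0=E,\quad j=\dim E_0,\quad w_0=w,\quad T=3+\Big\lceil\frac K{j+1}\Big\rceil,\quad s=2^{-T}\varepsilon,\quad \omega=w_0+s.$$

The set

$$\Omega=\{a\in E_0\mid\operatorname{dist}(a,Y)\le2\varepsilon D\}$$

shrinks during the round. Let $\Omega^-$ be its initial value, and fix

$$Z=\{(\tau a,\tau)\mid a\in\Omega^-,\ 0\le\tau\le2/s\}.$$

For a polytope $P\subseteq\mathcal R$, let

$$Q(P)=\{(\tau x(p),\tau)\mid p\in P,\ 1\le\tau\omega(p)\le2\}.$$

In the variable $\tau p$ the defining conditions are linear, so $Q(P)$ is a polytope. A *trial on $P$* computes the center of $Q(P)$, writes it as $(\tau x(p),\tau)$ with $p\in P$ and $1\le\tau\omega(p)\le2$, and calls the oracle at $x(p)$.

*Step 2.* While some $q\in\mathcal R$ satisfies $\hat f(x(q))\le u-2\gamma\omega(q)$, perform a trial on

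$$P=\{p\in\mathcal R\mid\hat f(x(p))\le u-\gamma\omega(p)\}.$$

*Step 3.* Set $r=s$. While some $q\in\mathcal R$ satisfies $\hat f(x(q))\le u$ and $w(q)\ge2r$, perform a trial on

$$P=\{p\in\mathcal R\mid\hat f(x(p))\le u,\ w(p)\ge r\}.$$

The resulting $p$ is *accepted* if $f(x(p))\le u+\gamma\omega(p)$, and *rejected* otherwise. After an acceptance, double $r$ if $r<\varepsilon/4$, and otherwise relax at $p$.

*Step 4.* If Step 3 accepted a point but made no relaxation, relax at the last accepted point.

*Step 5.* Set $\varepsilon\leftarrow2r$ and $\mathcal R\leftarrow\mathcal R\cap\{w\le\varepsilon\}$. If $5\gamma\varepsilon\le l$, stop and return the best point found. Otherwise go to Step 1.

The ratio $r/s$ is a power of 2, and $r\le\varepsilon/4$ throughout Step 3. Hence every round at least halves $\varepsilon$.

## 4. Study of the relaxing rule and of the trial points

### 4.1. Validity of the tolerances

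Fix any $p^*\in\Delta$ such that $x(p^*)$ solves (P).

**Proposition 4.1.** *The point $p^*$ always belongs to $\mathcal R$. At the end of Step 2,*

$$u-f^*<2\gamma\omega(p^*).\tag{4.1}$$

*At the end of Step 3, $w(p^*)<2r$. After the update in Step 5, $u-f^*\le5\gamma\varepsilon$.*

**Proof.** Suppose that $p^*\in\mathcal R$ at the beginning of a round. Since $\hat f(x(p^*))\le f^*\le u$, the exit tests of Steps 2 and 3 give (4.1) and $w(p^*)<2r$. A relaxation can only decrease $w$, so Step 5 retains $p^*$.

If Step 3 made no relaxation, then $\omega(p^*)<2r+s\le3r$. Otherwise $r=\varepsilon/4$ and $\omega(p^*)\le9\varepsilon/8=9r/2$. In both cases (4.1) yields $u-f^*\le9\gamma r\le5\gamma(2r)$. □

Let $B$ be the ball of radius $D$ centered at $0$. By (3.2), some point of $E_0$ is within $\varepsilon D$ of $x(p^*)\in Y$. Consequently,

$$\operatorname{vol}\Omega\ge\varepsilon^j\operatorname{vol}(B\cap E_0).\tag{4.2}$$

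### 4.2. Dimension of the working subspace

**Lemma 4.2.** *Whenever the algorithm relaxes at $p$, we have $p(V\setminus S)\le w(p)/2$.*

**Proof.** By acceptance and (4.1),

$$f(x(p))-f^*\le\gamma\omega(p)+2\gamma\omega(p^*).$$

For a relaxation in Step 3, we have $w(p)\ge\varepsilon/4$, while $\omega\le9\varepsilon/8$ on $\mathcal R$. The right hand side is therefore at most $14\gamma w(p)$.

For a relaxation in Step 4, we have $w=w_0$ and $w(p)\ge r/2\ge s$. Thus $\omega(p)\le2w(p)$ and $\omega(p^*)\le2r+s\le5w(p)$. The right hand side is at most $12\gamma w(p)$.

The result follows from (2.2) and $\gamma=\delta/30$. □

**Proposition 4.3.** *Every relaxation strictly enlarges $E$, and $\dim E\le2k+2$ at all times.*

**Proof.** If $W$ and $W'$ are tight, then

$$\mu(W\cup W')+\mu(W\cap W')=\rho(W)+\rho(W')\ge\rho(W\cup W')+\rho(W\cap W').$$

By (3.1), $W\cup W'$ is tight. Hence the union of all tight sets is tight, and $\dim E\le\mu(V)$.

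A relaxation leaves tight sets tight. By maximality of $t$, it also produces a tight set containing a vertex outside the old $E$. This proves the first assertion.

By Lemma 4.2, at least half of every increase in $\mu(V)$ is placed on $S$. Therefore

$$\dim E\le\mu(V)\le2\mu(S)\le2\rho(S)\le2(k+1).\qquad\square$$

### 4.3. Two properties of the centers

The first property says that a cut of depth $\gamma$ removes a fixed fraction of $\Phi$, whatever its orientation relative to $E_0$.

**Proposition 4.4.** *Let $\Phi(Q)>0$, and let $\zeta(y,\tau)=\langle g,y\rangle+\alpha\tau$, where $\|g\|_*\le L$ and $\alpha\in R$. Let $\bar\zeta$ be the value of $\zeta$ at the center of $Q$. Then*

$$\Phi(Q\cap\{\zeta\le\bar\zeta-\gamma\})\le\tfrac45\,\Phi(Q).$$

**Proof.** Draw $(a,\tau)$ with density $e^{-\varphi_Q}/\Phi(Q)$, and put $\xi=\zeta(y_Q(a,\tau),\tau)$. Then $\mathbb E\xi=\bar\zeta$. By (2.1) and the minimality of $y_Q$, every $(y,\tau)\in Q$ satisfies

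$$\frac\beta2\|y-a\|^2\ge\varphi_Q(a,\tau)+\frac{\beta\theta}2\|y-y_Q(a,\tau)\|^2\ge\varphi_Q(a,\tau)+\frac8{\gamma^2}(\zeta(y,\tau)-\xi)^2.\tag{4.3}$$

Set $H(t)=\Phi(Q\cap\{\zeta\ge t\})/\Phi(Q)$. The function $\varphi_{Q\cap\{\zeta\ge t\}}(a,\tau)$ is jointly convex in $(a,\tau,t)$. Since marginals of log-concave functions are log-concave [22], $\ln H$ is concave.

Moreover $H(t)\ge G(t):=\Pr(\xi\ge t)$, because the added constraint does not change $\varphi_Q$ where $\xi\ge t$. For any random variable, $\Pr(G(\xi)\le t)\le t$ for $t\in[0,1]$. Jensen's inequality thus gives

$$\ln H(\bar\zeta)\ge\mathbb E\ln H(\xi)\ge\mathbb E\ln G(\xi)\ge-1.$$

Let $\pi=\Pr(\xi\ge\bar\zeta-\gamma/2)$. By (4.3), $H(\bar\zeta)\le\pi+e^{-2}(1-\pi)$. Hence

$$\pi(1-e^{-2})\ge e^{-1}-e^{-2}.$$

Applying (4.3) once more,

$$\frac{\Phi(Q\cap\{\zeta\le\bar\zeta-\gamma\})}{\Phi(Q)}\le1-\pi+e^{-2}\pi\le1-e^{-1}+e^{-2}<\frac45.\qquad\square$$

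The second property shows that the trials are well defined. It also shows that a long round must reduce the volume of $\Omega$.

**Proposition 4.5.** *Let $\lambda=s/(8\varepsilon)$. Whenever a trial on $P$ is about to be performed,*

$$\tfrac12e^{-2\beta D^2}\lambda^j(2\varepsilon)^{-j-1}\operatorname{vol}\Omega\ \le\ \Phi(Q(P))\ \le\ (2/s)^{j+1}\operatorname{vol}\Omega^-.$$

**Proof.** The upper bound follows from $\Phi\le\operatorname{vol}Z$.

Let $q$ satisfy the test of the current loop. Choose $a_q\in E_0$ with $\|a_q-x(q)\|\le Dw_0(q)$. Since $x(q)\in Y$, we have $a_q\in\Omega$.

Given $a\in\Omega$, choose $p\in\mathcal R$ with $\hat f(x(p))\le u$ and $\|a-x(p)\|\le2\varepsilon D$. Put

$$p'=(1-\lambda)q+\lambda p,\qquad a'=(1-\lambda)a_q+\lambda a\in\Omega.$$

Then

$$|\omega(p')-\omega(q)|\le s/8\le\omega(q)/8,\qquad \|a'-x(p')\|\le Dw_0(q)+Ds/4\le D\omega(q).$$

We claim that $p'\in P$. In Step 2, convexity gives

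$$\hat f(x(p'))\le u-2(1-\lambda)\gamma\omega(q)\le u-\gamma\omega(p').$$

In Step 3, we have $\hat f(x(p'))\le u$ and $w(p')\ge2(1-\lambda)r\ge r$.

Now let $1.2\le\tau\omega(q)\le1.7$. Then $1\le\tau\omega(p')\le2$, so that $(\tau x(p'),\tau)\in Q(P)$. Also $(\tau a',\tau)\in Z$ and $\varphi_{Q(P)}(\tau a',\tau)\le2\beta D^2$.

As $a$ and $\tau$ vary, the points $(\tau a',\tau)$ fill a set of volume at least $\frac12\lambda^j\omega(q)^{-j-1}\operatorname{vol}\Omega$. Since $\omega(q)\le2\varepsilon$, the lower bound follows. □

## 5. Convergence study

The letters $C$ and $c$ denote positive absolute constants, whose values may change from one statement to another.

### 5.1. Cost of one round

Let $\Omega^+$ be the value of $\Omega$ at the end of Step 3.

**Proposition 5.1.** *Every round is finite. Apart from one call for each relaxation, it makes at most*

$$C\Big(K+j+1+\ln\frac{\operatorname{vol}\Omega^-}{\operatorname{vol}\Omega^+}\Big)$$

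*calls.*

**Proof.** Within each of the two loops, the sets $P$ are nested, so $\Phi(Q(P))$ is nonincreasing.

Consider a trial with center $(\bar\tau x(p),\bar\tau)$, and let $\ell$ be the linearization of $f$ obtained at $x(p)$. Using the updated value of $u$, define

$$\zeta(y,\tau)=\langle g(x(p)),y\rangle+\tau(\ell(0)-u).$$

Then $\zeta(\tau x,\tau)=\tau(\ell(x)-u)$, and the value of $\zeta$ at the center is $\bar\zeta=\bar\tau(f(x(p))-u)$.

For a trial in Step 2, we have $\bar\zeta\ge0$, and $\zeta\le-\gamma$ on the new set $Q(P)$. For a rejected trial in Step 3, we have $\bar\zeta>\gamma\bar\tau\omega(p)\ge\gamma$, and $\zeta\le0$ on the new set $Q(P)$. By Proposition 4.4, each such trial multiplies $\Phi$ by at most $4/5$.

The remaining trials are accepted. At most $T$ of them double $r$, and each of the others causes a relaxation.

Propositions 4.3 and 4.5 and inequality (4.2) now show that both loops terminate. Replace $\Omega$ by its subset $\Omega^+$ in Proposition 4.5. The logarithm of the ratio of the two bounds is then

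$$2\beta D^2+O((j+1)T)+\ln(\operatorname{vol}\Omega^-/\operatorname{vol}\Omega^+).$$

Finally, $\beta D^2=O(K)$ and $(j+1)T\le K+4(j+1)$. □

### 5.2. A technical lemma

For round $i$, put $U_i^\pm=\operatorname{vol}\Omega^\pm/\operatorname{vol}(B\cap E_0)$, and let $j_i$ be the value of $j$. The next lemma says that little progress is lost when the working subspace grows. Its proof is in the Appendix.

**Lemma 5.2.** *For consecutive rounds, $U_{i+1}^-\le4^{j_{i+1}}U_i^+$.*

### 5.3. Convergence results

**Theorem 5.3.** *For every $\delta>0$ and $l>0$, the algorithm returns a feasible point with $f(x)\le f^*+l$ after at most*

$$C\big((k+1)\Lambda+K\min\{k+1,\Lambda\}\big)$$

*calls, where $\Lambda=\max\{1,\lceil\log_2(\delta/l)\rceil\}$. All calls are made at feasible points.*

**Proof.** The accuracy follows from Proposition 4.1.

Every round except possibly the first starts with $\varepsilon>6l/\delta$. Thus every round starts with $\varepsilon>2^{-\Lambda}$, and there are at most $\Lambda$ rounds. We sum the bounds of Proposition 5.1, using $j\le2k+2$.

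(i) The terms $j+1$ and the relaxations contribute $O((k+1)\Lambda)$.

(ii) We have $U_1^-=1$. By (4.2), the last round has $U^+\ge2^{-(2k+2)\Lambda}$. Lemma 5.2 therefore gives

$$\sum_i\ln(U_i^-/U_i^+)\le(2k+2)\Lambda\ln2+(2k+2)\Lambda\ln4.$$

(iii) It remains to sum the terms $K$. A round that accepts a point makes a relaxation, so there are at most $\min\{2k+2,\Lambda\}$ such rounds. Together with the last round, they contribute $O(K\min\{k+1,\Lambda\})$.

Every other round ends with $r=s$, and thus multiplies $\varepsilon$ by $2^{1-T}$. The numbers $T-1$ belonging to these rounds sum to at most $\Lambda$. Since $K\le(j+1)(T-1)$, these rounds contribute $O((k+1)\Lambda)$. □

The accuracy $l$ enters only the stopping test. This gives a quantitative statement on identification and on the absence of zigzagging.

**Corollary 5.4.** *Suppose that the stopping test is omitted. The working subspace never shrinks, changes at most $2k+2$ times, and eventually contains every solution. For every integer $t\ge1$, we have $u-f^*\le2^{-t}\delta$ after at most $C(k+1)(K+t)$ calls.*

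**Proof.** Use Proposition 4.3 and Theorem 5.3. For the final subspace, Proposition 4.1 gives $w(p^*)\le\varepsilon\to0$ for every optimal $p^*$. □

The freedom in the choice of norm yields two useful variants.

**Corollary 5.5.** *The bound of Theorem 5.3 can be achieved with either of the following values of $K$, provided the corresponding constant is known.*

(i) *$K=4e^2(G/\delta)^2\ln|V|$, if $|V|\ge3$ and $\langle g(x),v-v'\rangle\le G$ for all $x\in X$ and $v,v'\in V$.*

(ii) *$K=4\Gamma^2D^2/(\theta\delta^2)$, if any two subgradients of $f$ at points of $X$ differ by at most $\Gamma>0$ in the dual norm.*

**Proof.** (i) Let $q=1+1/\ln|V|$. On $\operatorname{span}V$, define

$$\|x\|=\min\Big\{\|z\|_q\ \Big|\ x=\sum_v z_vv\Big\}.$$

The $\ell_q$ norm satisfies (2.1) with $\theta=q-1$ [1]. Applying this inequality to minimal representations shows that the new norm does too. For this norm, $D\le2$ and $L\le|V|^{1-1/q}G\le eG$.

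(ii) Let $g_0$ be a first subgradient. Keep only the vertices with

$$\langle g_0,v\rangle\le\min_{v'\in V}\langle g_0,v'\rangle+\Gamma D.$$

All vertices of zero reduced cost are kept. Thus their convex hull contains $x^*$, and $k$ does not increase. The norm $(\|x\|^2+\langle g_0,x\rangle^2/\Gamma^2)^{1/2}$ satisfies (2.1) with the same $\theta$. In this norm, the new polytope has diameter at most $\sqrt2D$, and the subgradients have dual norm at most $\sqrt2\Gamma$. □

Variant (i) is affinely invariant. For example, take a matrix game with entries in $[0,1]$ in which the minimizing player has $n\ge3$ pure strategies. Suppose that at most $k+1$ of them are within $\delta$ of being best replies to some optimal strategy of the opponent. Then $O((k+\delta^{-2}\log n)\Lambda)$ best replies of the opponent suffice to find an $l$-optimal strategy, however ill conditioned the matrix is.

### 5.4. A matching lower bound

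**Theorem 5.6.** *There is an absolute constant $c>0$ with the following property. Let*

$$k\ge1,\qquad \delta\le cLD,\qquad l\le c\min\{\delta,LD/k\}.$$

*Then there exist a polytope of Euclidean diameter at most $D$ and a family of convex functions on it, with oracles bounded by $L$ in the Euclidean norm, such that:*

(i) *every function has a pair $(x^*,g^*)$ for which $\dim\operatorname{aff}S\le k$;*

(ii) *any randomized method that uses feasible points, and reaches accuracy $l$ with probability at least $2/3$ on every member, makes in the worst case*

$$\Omega\big((k+1)\Lambda+(LD/\delta)^2\min\{k+1,\Lambda\}\big)$$

*calls, its output being counted as a call.*

**Proof.** Put $K=(LD/\delta)^2$. It suffices to prove separately the bounds $\Omega(k\Lambda)$ and $\Omega(K\min\{k+1,\Lambda,K\})$. Indeed, if $K<\min\{k+1,\Lambda\}$, the first bound alone gives the result.

(a) Minimizing convex functions that are 1-Lipschitz in the maximum norm on $[-1,1]^k$, to a small accuracy $\eta$, requires $\Omega(k\log(1/\eta))$ calls. This holds also for randomized methods with bounded error [2]. Property (i) is automatic on this cube. After scaling, $\eta=2\sqrt k\,l/(LD)$, and our assumptions give $\eta\le\sqrt{l/(LD)}$. The first bound follows.

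(b) For the second bound we adapt the sign guessing argument of [2]. By scaling, take $D=2$. Put

$$d=\lfloor(L/(37\delta))^2\rfloor,\qquad J=\lfloor\min\{k+1,\ d,\ \log_7(\delta/l)\}\rfloor.$$

For small $c$, the number $d$ is large and $J\ge1$.

There is a binary linear code of length $d$ whose distance and dual distance are both at least $d/10$. To see this, take a random subspace of dimension $\lfloor d/2\rfloor$ and apply the union bound to the at most $2^{0.47d}$ nonzero words of smaller weight. Write the code as $\mathcal C\subset\{-1,1\}^d$. Any $d_0=\lceil d/10\rceil-1$ coordinates of a uniform codeword are independent uniform signs [17].

*The polytope.* Take $J$ orthogonal copies of $R\times R^d$. Let $X$ have vertices $v_{t,\sigma}$, for $1\le t\le J$ and $\sigma\in\mathcal C$, equal to $(1,\sigma/\sqrt d)$ in block $t$ and zero elsewhere. Its diameter is at most 2. Write block $t$ of a point $x$ as $(s_t,z_t/\sqrt d)$. On $X$ we have $|z_{t,i}|\le s_t$.

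*The functions.* Choose independent uniform codewords $\sigma^1,\dots,\sigma^J$. Let the numbers $m_t$ be proportional to $7^{-t}$ and sum to 1. Then $m_t\ge6\cdot7^{-t}$ and $\sum_{t'>t}m_{t'}\le m_t/6$. Define

$$h_t=s_t-\frac1d\sum_i\sigma^t_iz_{t,i},\qquad h=\sum_th_t,$$

$$F_{t,i}=\sum_{t'<t}h_{t'}+2s_t+6\sum_{t'>t}s_{t'}+m_t-4\sigma^t_iz_{t,i},$$

$$f=5\delta\max\{h,\ \max_{t,i}F_{t,i}\}.$$

The gradients of the pieces of $f$ have norm at most $5\delta\sqrt{36J+16d}\le L$.

On $X$ we have $0\le h_t\le2s_t$. At $x^*=\sum_tm_tv_{t,\sigma^t}$, we have $h=0$ and $F_{t,i}\le0$. Hence $f^*=0$, and we may take $g^*=5\delta\nabla h$. By the distance of the code, $h\ge1/5$ at every vertex other than the $v_{t,\sigma^t}$. Thus $\dim\operatorname{aff}S=J-1\le k$.

*The oracle.* Given $x\in X$, order the pairs $(t,i)$ by increasing $t$ and, within a block, by decreasing $|z_{t,i}|$, with ties broken by index. The oracle returns the gradient of the first maximal piece in this order, $h$ being placed last.

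Scan the signs $\sigma_i^t$ in the same order, stopping at the first pair with $\sigma_i^tz_{t,i}\le0$. At that pair,

$$F_{t,i}\ge\sum_{t'<t}h_{t'}+2s_t+6\sum_{t'>t}s_{t'}+m_t\ge h+m_t.\tag{5.1}$$

The middle expression dominates every piece of a later block, because $h_{t'}\le2s_{t'}$, $|z_{t',i'}|\le s_{t'}$ and the $m_t$ decrease. By the ordering, $F_{t,i}$ also dominates the later pieces of its own block. The oracle's answer is therefore determined by the scanned signs. The same is clearly true if the scan never stops.

If the scan stops, (5.1) gives $f(x)\ge5\delta m_J>l$. At a point of accuracy $l$, every sign is therefore scanned.

*Counting the calls.* Call an inspection *fresh* if it reveals one of the first $d_0$ distinct signs ever inspected in its block. Conditionally on the method's random choices and all earlier inspections, a fresh sign is uniform. It thus ends its scan with probability at least $1/2$.

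A method making at most $N$ calls consequently causes at most $2N$ fresh inspections in expectation. Success requires $Jd_0$ of them. Hence

$$N\ge Jd_0/3=\Omega(K\min\{k+1,\Lambda,K\}).\qquad\square$$

## 6. Practical scope of the results

Our bounds count oracle calls. The method uses the vertex description of $X$ and exact integrals in dimension at most $2k+3$, and its constants are large. We claim no bound on arithmetic work and report no numerical experiments.

Trial points lie within $\varepsilon D$ of the working subspace, but not necessarily in it. The algorithm is thus an $\varepsilon$-active set method. The choice and updating of $\varepsilon$, singled out as a difficulty in [21], are handled by Steps 3 and 5.

The stopping test is valid for every $\delta$, so the gap need not be known. One may interleave copies with $\delta=2^{-i}LD$, $i\ge0$, giving copy $i$ a share of the calls proportional to $(i+1)^{-2}$. This multiplies the bound of that copy by $O((i+1)^2)$.

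The lower bound concerns the Euclidean norm and the worst polytope. A particular polytope, such as the simplex, may admit a better dependence on $\delta$.

## Appendix

**Proof of Lemma 5.2.** Let $E_0\subseteq E'$ be the subspaces fixed in the two rounds, with dimensions $j\le j'$. Let $\varepsilon$ and $Y$ have their values at the end of Step 3 of the earlier round. Write $\Omega'$ for the set $\Omega^-$ of the later round.

Put $B'=B\cap E'$. Let $\Pi$ be the orthogonal projection of $E'$ onto the orthogonal complement of $E_0$ in $E'$.

(i) The tolerance is at least halved and $Y$ can only shrink. Hence every point of $\Omega'$ is within $\varepsilon D$ of $Y$. By (3.2), it is within $2\varepsilon D$ of $E_0$. Each nonempty fiber of $\Omega'$ under $\Pi$ therefore lies in $e+E_0$ for some $e\in2\varepsilon B'$. In particular, $\Pi\Omega'\subseteq2\Pi B'$.

After translation by $-e$, such a fiber is contained in

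$$\{a\in E_0\mid\operatorname{dist}(a,Y)\le3\varepsilon D\}.$$

Choose $a_0\in E_0$ with $\operatorname{dist}(a_0,Y)\le\varepsilon D$. By convexity of the distance to $Y$, the displayed set lies in $2\Omega^+-a_0$. Fubini's theorem gives

$$\operatorname{vol}\Omega'\le2^{j'}\operatorname{vol}\Omega^+\operatorname{vol}\Pi B'.\tag{A.1}$$

(ii) Over every point of $\frac12\Pi B'$, the fiber of $B'$ contains a translate of $\frac12(B\cap E_0)$. Hence

$$\operatorname{vol}B'\ge2^{-j'}\operatorname{vol}(B\cap E_0)\operatorname{vol}\Pi B'.\tag{A.2}$$

Dividing (A.1) by (A.2) proves the lemma. □
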